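\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{openproblem}{Open Problem}

\newcommand{\IE}{\mathbb{E}}
\newcommand{\PR}{\mathrm{Pr}}
\newcommand{\SF}{\mbox{\textsc{SkipFlipper}}}
\newcommand{\JF}{\mbox{\textsc{JumpFlipper}}}
\newcommand{\Jump}{\mbox{\textsc{Jump}}}
\newcommand{\Creep}{\mbox{\textsc{Creep}}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\YES}{\mathit{YES}}
\newcommand{\NO}{\mathit{NO}}

\title{Deciding the Bias of a Coin in the Fewest Iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $p$ be the unknown probability of heads of a coin, let $q\neq p$ be a
given threshold, and let $\eps=|p-q|$. An algorithm of da Silveira and Smid
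finds the sign of $p-q$, with error probability at most $\delta$, using
$O(h/\eps^2)$ flips in expectation, where
$h=\Theta(1+\log\log(2/\eps)+\log(1/\delta))$. It makes these flips in
$\log(1/\eps)+O(1)$ iterations. We obtain the same guarantees in
$O(1+\log(1/\eps)/\log h)$ iterations and prove that this is optimal. For
fixed $q$ and $\delta<1/2$, we also determine the exact trade-off between
flips and iterations as $\eps\to0$. In particular, a single algorithm attains
the optimal leading constant for both, using
$(2-4\delta+o(1))\ln(1/\eps)/\ln\ln\ln(1/\eps)$ iterations in expectation.
\end{abstract}

\section{Introduction}
Let $C$ be a coin whose probability $p\in(0,1)$ of heads is unknown. Given
real numbers $q,\delta\in(0,1)$, we want to answer $\YES$ if $p<q$ and $\NO$
if $p>q$. An algorithm is \emph{$\delta$-correct} if, for every $p\neq q$, it
terminates with probability one and errs with probability at most $\delta$.
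Writing $\log$ for the binary logarithm, we define
\[ \eps=|p-q|, \qquad d=\lceil\log(1/\eps)\rceil, \qquad
   h_i=4+\ln(i^2/\delta), \qquad h=h_d .
\]

Da Silveira and Smid~\cite{ss} analyze the following algorithm. For
$i=1,2,3,\ldots$:
\begin{itemize}
\item Make $k=\Theta(4^i\log(2i/\delta))$ flips, and let $X$ count the heads.
\item If $|X/k-q|\geq2^{-i}$, answer according to the sign of $X/k-q$ and
      stop.
\end{itemize}
Their main theorem states that this algorithm is $\delta$-correct and makes
$O(h/\eps^2)$ flips in expectation. They also bound its expected number of
iterations by $d+1.2$.

The bound on the flips cannot be lowered. For fixed $q$ and $\delta<1/2$, let
\[ F(\eps)=2(1-2\delta)\,q(1-q)\,\frac{\ln\ln(1/\eps)}{\eps^2} . \]
By the work of Farrell~\cite{farrell}, the expected number of flips of a
$\delta$-correct algorithm is at least $(1-o(1))F(\eps)$ along some sequence
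$p\to q$, and $(1+o(1))F(\eps)$ flips are enough. (Hence the open problem
in~\cite{ss} has a negative answer.) See Robbins and Siegmund~\cite{rs},
Chen and Li~\cite{cl}, and Orabona~\cite{orabona} for refinements and
extensions.

Less is known about the number of iterations, which measures the time needed
when flips can be made in parallel. Formally, in one \emph{iteration} (also
called a round or a batch), an algorithm chooses an integer $k\geq1$, based
on earlier outcomes and its internal randomness, and then obtains the
outcomes of $k$ new independent flips. We denote the number of iterations by
$Y$ and the total number of flips by $N$. For algorithms that use a nearly
optimal number of flips, the method of Tao, Zhang, and Zhou~\cite{tzz} gives
a lower bound of order $\log(1/\eps)/\log\log(1/\eps)$ iterations. Tuynman
and Degenne~\cite{td} extend this method to Gaussian bandit problems, with an
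additional term $\log\log(1/\delta)$ in the denominator, and give an
algorithm with $O(\log(1/\eps))$ iterations. In the different limit where the
instance is fixed and $\delta\to0$, a constant number of iterations suffices;
see Jin et al.~\cite{jin}. How many iterations are needed if the bound
$O(h/\eps^2)$ is to hold for every coin?

Our starting point is that iteration $i$ above learns more than it uses. It
can certify a gap of $2^{-i}$, but the typical error of $X/k$ is only about
$2^{-i}/\sqrt{h_i}$. This finer estimate is not reliable enough for giving an
answer. It is reliable enough for choosing the next value of $i$, because a
poor choice only wastes flips. We can therefore skip about $\frac12\log h_i$
values of $i$ at a time.

Let $G$ be a standard normal random variable, and define
\begin{equation} \label{eqW}
  W(z)=\int_0^\infty\mu\cosh(\mu z)\,e^{-\mu^2/2}\,d\mu
      =1+z\,e^{z^2/2}\int_0^z e^{-x^2/2}\,dx ,
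  \qquad \kappa=e^{\IE(\ln W(G))} .
\end{equation}
Numerically, $\kappa\approx2.22$. Our results are these:
\begin{enumerate}
\item For all $q$ and $\delta$, there is a $\delta$-correct algorithm with
      \[ \IE(N)=O(h/\eps^2) \quad\mbox{and}\quad
         \IE(Y)=O\left(1+\frac{\log(1/\eps)}{\log h}\right) ,
      \]
      where the constants are absolute (Theorem~\ref{thm1}). For $q=1/2$ and
      all $\delta\leq1/4$ and $\eps$, the first bound makes the second one
      optimal (Theorem~\ref{thm3}).
\item Fix $q$ and $\delta<1/2$. There is a $\delta$-correct algorithm with
      \[ \IE(N)\leq(1+o(1))F(\eps) \quad\mbox{and}\quad
         \IE(Y)\leq(2-4\delta+o(1))\frac{\ln(1/\eps)}{\ln\ln\ln(1/\eps)}
      \]
      as $\eps\to0$. The constant $2-4\delta$ is optimal among all
      algorithms with $\IE(N)=O(F(\eps))$.
\item If $(K+o(1))F(\eps)$ flips are allowed, for a constant $K>1$, then the
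      optimal expected number of iterations is
      \begin{equation} \label{eqK}
        \frac{(2-4\delta)\ln(1/\eps)}
        {\ln\ln\ln(1/\eps)+\ln\ln\ln\ln(1/\eps)+\ln\frac{K-1}{\kappa}+o(1)} .
      \end{equation}
      Theorems~\ref{thm2} and~\ref{thm4} give equally precise answers for
      larger budgets, such as $(\ln(1/\eps))^a/\eps^2$ flips.
\end{enumerate}

We borrow several ideas. The stopping rule of the first algorithm, and its
union bound, come from~\cite{ss}. The second algorithm simulates a test of
the kind studied in~\cite{farrell}, and the random offset in its schedule is
adapted from online bidding~\cite{ckny}. Our lower bounds compare coins at
many scales, as is done in~\cite{tzz,td}, and Lemma~\ref{lemEX} is an
averaged form of the argument behind the lower bounds in~\cite{cl,farrell}.

\section{The Algorithms}

\subsection{Skipping Levels}
For $i\geq1$, let $k_i=\lceil4^ih_i/2\rceil$. We call $i$ the \emph{level} of
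an iteration. Apart from constants, the following algorithm differs from the
one in~\cite{ss} only in how the level is updated.

\begin{quote}
\begin{tabbing}
\fbox{\textbf{Algorithm} $\SF(C,q,\delta)$} \\[0.5em]
$i=1$; \\
{\bf while} {\it true} \\
{\bf do} \= make $k_i$ flips, and let $X$ count the heads; \\
 \> $\Delta=X/k_i-q$; \\
 \> {\bf if} $\Delta\leq-2^{-i}$ {\bf then} stop with answer $\YES$
    {\bf endif}; \\
 \> {\bf if} $\Delta\geq2^{-i}$ {\bf then} stop with answer $\NO$
    {\bf endif}; \\
 \> $i=\max\left(i+1,
     \left\lfloor-\log\max\left(|\Delta|,k_i^{-1/2}\right)\right\rfloor
     \right)$ \\
{\bf endwhile}
\end{tabbing}
\end{quote}

\subsection{Jumping by the Optimal Amount} \label{secJF}
For the second algorithm, $q$ and $\delta<1/2$ are fixed. We write
\[ c=1-2\delta, \qquad \sigma^2=q(1-q), \qquad
   L=L(p)=\ln(2\sigma^2/\eps^2),
\]
so that $F(\eps)=(c+o(1))\,e^L\ln L$.

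\paragraph{The budget.}
The algorithm will spend about $c\,g(L)e^L$ flips on top of $F(\eps)$. Here
$g$ is a \emph{budget function}: for large $s$, it is positive, continuously
differentiable, nondecreasing and unbounded, and $sg'(s)/g(s)$ tends to a
finite limit $a\geq0$, the \emph{index} of $g$. For example, $(K-1)\ln s$ has
index $0$, and $s^a$ with $a>0$ has index $a$. For a large constant $s_0$ and
$s\geq s_0$, let
\[ \lambda(s)=\ln\frac{g(s)\ln g(s)}{\kappa}, \qquad
   \Lambda(s)=\int_{s_0}^s\frac{dx}{\lambda(x)} .
\]
The function $\lambda$ is nondecreasing and unbounded, $s\lambda'(s)\to a$,
and $\lambda(s)=O(\ln s)$. The derivative of $s/\lambda+as/\lambda^2$ is
$1/\lambda+o(1/\lambda^2)$, and that of $s/\lambda^2$ is
$(1+o(1))/\lambda^2$. Hence
\begin{equation} \label{eqLam}
  \int_{s_0}^L\frac{ds}{\lambda(s)^2}=(1+o(1))\frac{L}{\lambda(L)^2},
  \qquad
  \Lambda(L)=\frac{L}{\lambda(L)}+(a+o(1))\frac{L}{\lambda(L)^2} .
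\end{equation}

\paragraph{The test.}
The answer is produced by a test $\TT$ that reads the flips one by one. Let
\[ D(x)=x\ln\frac xq+(1-x)\ln\frac{1-x}{1-q}, \qquad
   m_i=\lceil e^{i/\ln i}\rceil, \qquad \beta_i=\ln(i\ln^3i) .
\]
Choose $i_0\geq3$ such that $\sum_{i\geq i_0}e^{-\beta_i}\leq\delta$. The
test $\TT_0$ stops at the first $m_i$, $i\geq i_0$, for which the fraction
$x$ of heads among the first $m_i$ flips satisfies $m_iD(x)\geq\beta_i$. It
answers $\YES$ if $x<q$ and $\NO$ if $x>q$. Let $\alpha_-$ and $\alpha_+$ be
the probabilities of these two answers when $p=q$. By Lemma~\ref{lemCH}
below, both are at most $\delta$, so that
$\rho=c/(1-\alpha_--\alpha_+)\leq1$. The test $\TT$ runs $\TT_0$ with
probability $\rho$. With probabilities $\delta-\rho\alpha_-$ and
$\delta-\rho\alpha_+$, it answers $\YES$ and $\NO$, respectively, without
reading any flip. These three probabilities add up to one. We denote the
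number of flips read by $\TT$ by $T$.

\paragraph{The schedule.}
Consider a block of $b$ flips containing $X$ heads. Its \emph{standardized
count} is $y=(X-bq)/(\sigma\sqrt b)$, and its \emph{score} is
\[ z=\Phi^{-1}\bigl((1-\omega)P_b(X-1)+\omega P_b(X)\bigr) . \]
Here $\Phi$ and $P_b$ are the distribution functions of $G$ and of the
binomial distribution with parameters $b$ and $q$, and $\omega$ is a fresh
uniform random number in $(0,1)$. If $p=q$, the score is exactly standard
normal.

We measure time logarithmically: at \emph{time} $t$, the number of flips made
is $n(t)=\lceil e^t\rceil$. \emph{Epoch} $j$ is the time interval
$[j^2,(j+1)^2]$. Let $\ell_j=\lambda(j^2)$, $A_j=\ell_j^{1/4}$, and
\[ \xi_j(z)=\begin{cases}
     \ell_j+\ln\kappa-\ln W(z) & \mbox{if $|z|\leq A_j$,}\\
     \ell_j & \mbox{otherwise.}
   \end{cases}
\]
Since $0\leq\ln W(z)=O(1+z^2)$, we can choose a constant $j_0$ such that
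$1\leq\ell_j/2\leq\xi_j(z)\leq2\ell_j$ and $3\ell_j\leq2j$ for all
$j\geq j_0$ and all $z$. By the definition of $\kappa$, the mean
$\bar\xi_j=\IE(\xi_j(G))$ equals $\ell_j+o(1)$.

There are two ways to advance from the current time $t'$ to a time $t$. The
operation $\Jump(t)$ takes one iteration. In epoch $j$, the operation
$\Creep(t)$ takes at most $\lceil\ell_j(t-t')\rceil$ iterations, each of
which advances the time by at most $1/\ell_j$.

\begin{quote}
\fbox{\textbf{Algorithm} $\JF(C,q,\delta,g)$}

{\bf Comment:} All outcomes are passed, in order, to $\TT$. Before each
iteration, the algorithm checks whether $\TT$ has answered. If so, it stops
with that answer.
\begin{tabbing}
$\Jump(j_0^2)$; \\
{\bf for} $j=j_0,j_0+1,\ldots$ \\
{\bf do} \= draw $U\geq0$ from the density
            $x\mapsto\PR(\xi_j(G)>x)/\bar\xi_j$; \\
 \> $t_{-1}=j^2$; $t_0=j^2+\ell_j+U$; $\Creep(t_0)$; $i=0$; \\
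 \> {\bf while} $t_i+2\ell_j\leq(j+1)^2$ \\
 \> {\bf do} \= $z_i=$ score of the flips $n(t_{i-1})+1,\ldots,n(t_i)$; \\
 \> \> $t_{i+1}=t_i+\xi_j(z_i)$; \\
 \> \> {\bf if} $|z_i|\leq A_j$ {\bf then} $\Jump(t_{i+1})$
       {\bf else} $\Creep(t_{i+1})$ {\bf endif}; \\
 \> \> $i=i+1$ \\
 \> {\bf endwhile}; \\
 \> $\Creep((j+1)^2)$ \\
{\bf endfor}
\end{tabbing}
\end{quote}

\section{The Analysis of Algorithm $\SF$}
We need two forms of the Chernoff--Hoeffding bound; both follow
from Theorem~1 in~\cite{hoeffding}.

\begin{lemma} \label{lemCH}
Let $X$ count the heads in $k$ flips, and let $x,\beta>0$. Each of the events
$X/k\geq p+x$ and $X/k\leq p-x$ has probability at most $e^{-2kx^2}$. If
$p=q$, then $\PR(X/k>q \mbox{ and } kD(X/k)\geq\beta)\leq e^{-\beta}$, and
likewise for $X/k<q$.
\end{lemma}

All constants in this section are absolute. Let $B_i$ be the event that there
is an iteration at level $i$. Each level is used at most once, and
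$2^{-d}\leq\eps<2^{1-d}$.

\subsection{The Success Probability}
A wrong answer at level $i$ requires $X/k_i$ to deviate from $p$ by at least
$2^{-i}$, in the direction of $q$. Given $B_i$, this has probability at most
$e^{-2k_i4^{-i}}\leq e^{-h_i}$. The error probability is therefore at most
\[ \sum_{i=1}^\infty e^{-h_i}=\frac{\delta}{e^4}\cdot\frac{\pi^2}{6}<\delta .
\]
Termination follows from the bound on $\IE(Y)$ that we prove next.

\subsection{The Expected Number of Iterations}
We first show that the algorithm rarely skips too far. Suppose that it moves
from level $i$ to a level $j\geq d+2$. If $j=i+1$, then $|\Delta|<2^{1-j}$
and $k_i\geq4^{j-1}$. Otherwise, the update rule gives $|\Delta|\leq2^{-j}$
and $k_i\geq4^j$. In both cases,
\[ |\Delta|\leq\eps/2 \quad\mbox{and}\quad k_i\geq4^{j-1} . \]
Given $B_i$, the first inequality has probability at most
$e^{-k_i\eps^2/2}$. We add this bound over all $i$ that satisfy the second
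inequality. Since $k_{i+1}\geq2k_i$ and $\eps^2\geq4^{-d}$, we get
\begin{equation} \label{eqB}
  \PR(B_{d+1+m})\leq\sum_{r=0}^\infty e^{-2^r4^m/2}\leq2e^{-4^m/2}
  \qquad (m\geq1) .
\end{equation}
Thus the expected number of iterations at levels $d-2$ and above is $O(1)$.

Call an iteration at a level $i\leq d-3$ \emph{accurate} if
$|X/k_i-p|\leq k_i^{-1/2}$. Given $B_i$, this has probability at least $3/4$,
by Chebyshev's inequality. So the expected number of iterations at these
levels is at most $4/3$ times the expected number of accurate ones.

In an accurate iteration,
$\max(|\Delta|,k_i^{-1/2})\leq2\max(\eps,k_i^{-1/2})$. Hence the next level,
if there is one, is at least $d-2$ or exceeds $i$ by at least
\[ \max\left(1,\tfrac12\log h_i-\tfrac52\right)\geq\tfrac17\log h_i . \]
For $i\geq\sqrt d$, we have $h_i\geq h/2\geq\sqrt h$. For smaller $i$, we use
$h_i\geq h_1$. It follows that the number of accurate iterations is at most
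\[ 2+\frac{7\sqrt d}{\log h_1}+\frac{14d}{\log h}\leq2+\frac{28d}{\log h} , \]
because $\log h\leq\log(dh_1)\leq2\sqrt d\log h_1$. This proves that
$\IE(Y)=O(1+d/\log h)$.

\subsection{The Expected Total Number of Coin Flips}
We have $k_i\leq4^ih_i$ and $h_{d+m}\leq(m+1)h$ for $m\geq0$. By (\ref{eqB}),
\[ \IE(N)=\sum_{i=1}^\infty\PR(B_i)\,k_i
   \leq2h\sum_{i=1}^{d+1}4^i
     +4^{d+1}h\sum_{m=1}^\infty2(m+2)4^me^{-4^m/2}=O(4^dh) .
\]
We have proved our first result.

\begin{theorem} \label{thm1}
For all $q,\delta\in(0,1)$, algorithm $\SF(C,q,\delta)$ is $\delta$-correct.
For every $p\neq q$, with $\eps=|p-q|$ and
$h=4+\ln(\lceil\log(1/\eps)\rceil^2/\delta)$, it satisfies
\[ \IE(N)=O\left(\frac{h}{\eps^2}\right) \quad\mbox{and}\quad
   \IE(Y)=O\left(1+\frac{\log(1/\eps)}{\log h}\right) .
\]
\end{theorem}

\section{The Analysis of Algorithm $\JF$}
From now on, a subscript on $\PR$ or $\IE$ indicates the probability of
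heads, which may be $q$ itself. Constants may depend on $q$, $\delta$, and
$g$. A random variable or event is \emph{$n$-determined} if it is a function
of the first $n$ flips and the internal randomness.

\begin{lemma} \label{lemCM}
Let $p,p'\in(0,1)$ and $x=n(p-p')^2/(p'(1-p'))$. Every $n$-determined event
$E$ satisfies
\[ |\PR_p(E)-\PR_{p'}(E)|\leq\sqrt x \quad\mbox{and}\quad
   \PR_p(E)^2\leq e^x\,\PR_{p'}(E) .
\]
The two expected values of an $n$-determined random variable with values in
$[0,m]$ differ by at most $m\sqrt x$.
\end{lemma}

Indeed, the relative entropy of the two distributions of $n$ flips is at most
$x$, so the first and last claims follow from Pinsker's inequality. Their
likelihood ratio has second moment $(1+x/n)^n\leq e^x$ under $p'$, so the
second claim follows from the Cauchy--Schwarz inequality.

A block of $b$ flips with standardized count $y$ has likelihood ratio
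$(p/q)^X((1-p)/(1-q))^{b-X}$. By Taylor expansion, for $p$ close to $q$ this
equals
\begin{equation} \label{eqLR}
  \exp\left((1+O(\eps))\,\nu y-(1+O(\eps))\,\nu^2/2\right),
  \quad\mbox{where } \nu=(p-q)\sqrt b/\sigma .
\end{equation}
We also use two classical facts; see Chapters XI and XVI of
Feller~\cite{feller}.
\begin{itemize}
\item (Berry--Esseen) If $p=q$, the distribution function of $y$ differs
      from $\Phi$ by $O(b^{-1/2})$, uniformly.
\item (Stationary renewal) Let $X_1,X_2,\ldots$ be independent, identically
      distributed, and positive, with finite mean $m$. Let $U\geq0$ be
      independent of them, with density $x\mapsto\PR(X_1>x)/m$. Then the
      expected number of points $U+X_1+\cdots+X_i$, $i\geq0$, in a Borel
      subset of $[0,\infty)$ is its length divided by $m$.
\end{itemize}

\subsection{The Success Probability}
Algorithm $\JF$ terminates if $\TT$ does, and it gives the same answer. Its
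correctness is thus part of the next lemma.

\begin{lemma} \label{lemT}
The test $\TT$ is $\delta$-correct, and $\PR_q(T>n)=c+O((\ln\ln n)^{-2})$. As
$p\to q$,
\[ \PR_p(T>e^{L/2})\leq c+o(1) \quad\mbox{and}\quad
   \IE_p(T)\leq(c+o(1))\,e^L\ln L .
\]
\end{lemma}

\noindent{\bf Proof.}
Since $\beta_i/m_i\to0$, the law of large numbers shows that $\TT$ terminates
if $p\neq q$. Let $p<q$, and couple the two coins so that each head under $p$
is also a head under $q$. If $\TT_0$ answers $\NO$ under $p$, then it does so
under $q$. Hence $\TT$ errs with probability at most
$(\delta-\rho\alpha_+)+\rho\alpha_+=\delta$. The case $p>q$ is symmetric.

We have $\PR_q(T=\infty)=\rho(1-\alpha_--\alpha_+)=c$ and, by
Lemma~\ref{lemCH},
\[ \PR_q(n<T<\infty)\leq\sum_{i\geq\ln n}\frac{2}{i\ln^3i}
   =O((\ln\ln n)^{-2}) .
\]
Lemma~\ref{lemCM} now gives the bound on $\PR_p(T>e^{L/2})$.

Fix $\gamma\in(0,1)$, and let $n\geq n^*=(1-\gamma)^{-3}e^L\ln L$. Let $i$ be
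the largest index with $m_i\leq n$. Then $m_i=(1-o(1))n$ and
$\beta_i=(1+o(1))\ln\ln n$, so that
$\beta_i/m_i\leq(1+o(1))(1-\gamma)^3e^{-L}$. On the other hand,
$D(q\pm(1-\gamma)\eps)=(1+o(1))(1-\gamma)^2e^{-L}$. For $p$ close to $q$, the
event $T>n$ therefore requires the fraction of heads among the first $m_i$
flips to deviate from $p$ by at least $\gamma\eps$, in the direction of $q$.
This gives $\PR_p(T>n)\leq e^{-n\gamma^2\eps^2}$, and so
\[ \IE_p(T)\leq e^{L/2}+n^*\,\PR_p(T>e^{L/2})+O(e^L/\gamma^2) . \]
Since $\gamma$ is arbitrary, the last claim follows.
\hfill$\Box$

\subsection{The Expected Number of Iterations}
It is convenient to let the schedule run forever, ignoring $\TT$. The
schedule of epoch $j$ depends only on the flips and random numbers of that
epoch. It is thus independent of the event $T>n(j^2)$ that the algorithm
enters this epoch. It always has $O(j\ell_j)$ iterations.

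Call one pass through the while-loop a \emph{step}. If $p=q$, the scores are
independent standard normal variables. By the stationary renewal property,
for every measurable $f\geq0$,
\begin{equation} \label{eqREN}
  \IE_q\Bigl(\sum_if(t_i)\Bigr)\leq
  \frac{1}{\bar\xi_j}\int_{j^2}^{(j+1)^2}f(t)\,dt ,
\end{equation}
where the sum is over the steps of epoch $j$.

Assume for the moment that $p=q$. The expected number of steps in epoch $j$
is at most $(2j+1)/\bar\xi_j$. Given that a step takes place, its expected
number of iterations is at most
$1+\lceil\ell_j^2\rceil\PR(|G|>A_j)=1+o(1/\ell_j)$. The first and last calls
to $\Creep$ take $O(\ell_j^2)=o(j/\ell_j^2)$ iterations. By
Lemma~\ref{lemT}, the epoch is entered with probability
$c+O(1/\ln^2j)=c+o(1/\ell_j)$. Since $\lambda(s)=\ell_j+o(1)$ throughout the
epoch, its contribution to the expected number of iterations is at most
\begin{equation} \label{eqEP}
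  (2j+1)\left(\frac{c}{\ell_j}+\frac{o(1)}{\ell_j^2}\right)
  =\int_{j^2}^{(j+1)^2}
    \left(\frac{c}{\lambda(s)}+\frac{o(1)}{\lambda(s)^2}\right)ds
  \qquad (j\to\infty) .
\end{equation}

Now let $p\neq q$ tend to $q$, and let $J=\lfloor\sqrt L\rfloor$. We divide
the epochs into three groups.
\begin{itemize}
\item The number of iterations made in the epochs $j\leq J-2$ is $O(L^2)$,
      and it is $n(L-\sqrt L)$-determined. By Lemma~\ref{lemCM}, its
      expected values under $p$ and $q$ differ by $o(1)$. By (\ref{eqLam})
      and (\ref{eqEP}), both are at most $c\Lambda(L)+o(L/\lambda(L)^2)$.
\item The epochs $J-1$, $J$, and $J+1$ have $O(\sqrt L\ln L)$ iterations.
\item For $j\geq J+2$, we have $j^2-L\geq2j-1$. By Lemma~\ref{lemT} and
      Markov's inequality, epoch $j$ is entered with probability
      $O(e^{-2j}\ln L)$. These epochs contribute $o(1)$ in total.
\end{itemize}
Using (\ref{eqLam}) again, we obtain
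\begin{equation} \label{eqY}
  \IE_p(Y)\leq\frac{cL}{\lambda(L)-a-o(1)} .
\end{equation}

\subsection{The Expected Total Number of Coin Flips}
Let $w_j(z)=1/W(z)$ if $|z|\leq A_j$, and $w_j(z)=0$ otherwise. Note that
$w_j\leq1$. Define
\[ S_j=\sum_ie^{t_i}w_j(z_i) , \]
where the sum is over the steps of epoch $j$. Consider the last iteration of
the algorithm. If it precedes epoch $J$, then $N\leq e^L+1$. If it is part of
a $\Creep$ in an epoch $j\geq J$, then $N\leq e^{1/\ell_J}T+1$. If it is a
$\Jump$ in an epoch $j\geq J$, then $N\leq\kappa e^{\ell_j}S_j+1$. Since
$S_j$ is independent of the event that epoch $j$ is entered,
Lemma~\ref{lemT} gives
\begin{equation} \label{eqN1}
  \IE_p(N)\leq(c+o(1))
   \Bigl(e^L\ln L+\sum_{j\geq J}\kappa e^{\ell_j}\,\IE_p(S_j)\Bigr) .
\end{equation}

Let $\mu(t)=\sqrt2\,e^{(t-L)/2}$, so that $e^t=e^L\mu(t)^2/2$. Consider a
step $i$ of an epoch $j\geq J$, and condition on the history up to the choice
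of $t_i$. Write $\mu=\mu(t_i)$. The block that defines $z_i$ consists of
$b=(1+O(e^{-\ell_j/2}))e^{t_i}$ fresh flips, so its parameter $\nu$ in
(\ref{eqLR}) satisfies $|\nu|=(1+O(e^{-\ell_j/2}))\mu$. Let $y$ be its
standardized count, which has mean $\nu$. By the Berry--Esseen bound, we
always have $|\Phi(y)-\Phi(z_i)|=O(e^{-j^2/2})$. The derivative of $\Phi$ is
at least $e^{-O(\sqrt{\ell_j})}$ on $[-A_j-1,A_j+1]$. Therefore, for large
$L$,
\begin{equation} \label{eqyz}
  |z_i|\leq A_j \quad\mbox{implies}\quad |y-z_i|\leq e^{-j^2/3} .
\end{equation}

\paragraph{Steps with $\mu\geq4A_j$.}
If $w_j(z_i)\neq0$, then $|y|\leq2A_j\leq\mu/2$, and so $|y-\nu|\geq\mu/3$.
By Lemma~\ref{lemCH}, the conditional expected value of $e^{t_i}w_j(z_i)$ is
at most $e^L\mu^2e^{-2\sigma^2\mu^2/9}$. From one step to the next, $\mu^2$
grows by a factor of at least $e$. Hence these steps contribute at most
$e^Le^{-\Omega(A_j^2)}=o(e^L/\ell_j)$ to $\IE_p(S_j)$.

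If $j\geq J+2$, then every step has $\mu^2\geq e^{2j-1}\geq16A_j^2$, and the
same estimate gives $\IE_p(S_j)\leq e^L\exp(-\Omega(e^{2j}))$. Together,
these epochs contribute $o(e^L)$ to (\ref{eqN1}).

\paragraph{Steps with $\mu<4A_j$.}
Here $j\in\{J,J+1\}$, and both $\ell_j$ and $\bar\xi_j$ equal
$\lambda(L)+o(1)$. By (\ref{eqLR}) and (\ref{eqyz}), if $|z_i|\leq A_j$, then
the likelihood ratio of the block is $(1+o(1))e^{\pm\mu z_i-\mu^2/2}$,
uniformly, where the sign is that of $p-q$. Under $q$, the score is standard
normal. As $W$ is even, the conditional expected value of $w_j(z_i)$ under
$p$ is at most $(1+o(1))\psi(\mu)$, where
\[ \psi(\mu)=e^{-\mu^2/2}\,\IE\left(\frac{\cosh(\mu G)}{W(G)}\right)\leq1 . \]

It remains to bound the expected value of
$S'_j=\sum_ie^{t_i}\psi(\mu(t_i))$, where the sum is over the steps with
$t_i<t^*=L+\ln(8A_j^2)$. We always have $S'_j=O(A_j^2e^L)$. The value $t_i$
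is chosen at time $t_{i-1}\leq t_i-\ell_j/2$, so $S'_j$ is
$n(t^*-\ell_j/2)$-determined. By Lemma~\ref{lemCM},
\[ |\IE_p(S'_j)-\IE_q(S'_j)|=O(A_j^3e^{-\ell_j/4}e^L)=o(e^L/\ell_j) . \]
We bound $\IE_q(S'_j)$ by (\ref{eqREN}). The integrals over the two epochs
add up to at most
\[ \int_{-\infty}^\infty e^t\psi(\mu(t))\,dt
   =e^L\int_0^\infty\mu\,\psi(\mu)\,d\mu
   =e^L\,\IE\left(\frac{W(G)}{W(G)}\right)=e^L ,
\]
where we used (\ref{eqW}).

Combining the two kinds of steps gives
$\IE_p(S_J+S_{J+1})\leq(1+o(1))e^L/\lambda(L)$. Since
$\kappa e^{\lambda(L)}/\lambda(L)=(1+o(1))g(L)$, the sum in (\ref{eqN1}) is
at most $(1+o(1))g(L)e^L$. Together with (\ref{eqY}), this proves our second
result.

\begin{theorem} \label{thm2}
Fix $q\in(0,1)$, $\delta\in(0,1/2)$, and a budget function $g$ of index $a$.
Algorithm $\JF(C,q,\delta,g)$ is $\delta$-correct. As $p\to q$, with
$L=\ln(2q(1-q)/\eps^2)$, it satisfies
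\begin{equation} \label{eqBUD}
  \IE_p(N)\leq(1-2\delta+o(1))\,(\ln L+g(L))\,e^L
\end{equation}
and
\[ \IE_p(Y)\leq
   \frac{(1-2\delta)L}{\ln g(L)+\ln\ln g(L)-\ln\kappa-a-o(1)} .
\]
\end{theorem}

\section{The Lower Bounds}
In this section, we consider an arbitrary $\delta$-correct algorithm, which
may be randomized. The probability that it answers $\NO$ after at most $n$
flips is continuous in $p$, and is at most $\delta$ for $p<q$. It is
therefore at most $\delta$ for $p=q$. The same holds for $\YES$, and hence
\begin{equation} \label{eqINF}
  \PR_q(N=\infty)\geq1-2\delta .
\end{equation}

\subsection{A Bound for All Values of $\eps$ and $\delta$}
Let $q=1/2$, $\delta\leq1/4$, and, by symmetry, $p=1/2+\eps$. Let $H\geq2$,
and assume that $\IE_{p'}(N)\leq H/(p'-q)^2$ whenever $|p'-q|\geq\eps$. Let
$R=\lceil2^{14}H\rceil$, and let $n$ be an integer with
$16\leq n\leq(8\eps)^{-2}$. By (\ref{eqINF}) and Lemma~\ref{lemCM},
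\[ \PR_p(N\geq n)\geq1/2-2\eps\sqrt n\geq1/4 . \]

Let $E$ be the event that a single iteration takes the total number of flips
from less than $n$ to at least $Rn$. This event is $n$-determined, because
the size of an iteration is chosen before its flips are made. For
$p'=1/2+1/\sqrt n$, Markov's inequality gives $\PR_{p'}(E)\leq2^{-14}$. By
Lemma~\ref{lemCM},
\[ \PR_p(E)^2\leq e^{16/3}\,2^{-14}\leq1/64 . \]
Thus, with probability at least $1/8$, some iteration ends with a total
number of flips in $[n,Rn)$. These intervals are disjoint for
$n=16,16R,16R^2,\ldots$, so
\[ \IE_p(Y)\geq\frac{\log(1/(32\eps))}{4\log R} . \]
Moreover, $\PR_p(Y\geq1)=\PR_q(Y\geq1)\geq1/2$. We obtain the following
theorem.

\begin{theorem} \label{thm3}
Let $q=1/2$, $\delta\leq1/4$, $0<\eps<1/2$, and $H\geq2$. Suppose that a
$\delta$-correct algorithm satisfies $\IE_{p'}(N)\leq H/(p'-q)^2$ whenever
$|p'-q|\geq\eps$. Then, for $|p-q|=\eps$,
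\[ \IE_p(Y)=\Omega\left(1+\frac{\log(1/\eps)}{\log H}\right) , \]
with an absolute constant.
\end{theorem}

Since $h_i$ increases with $i$, we can take $H=O(h)$ for any algorithm that
meets the bound on $\IE(N)$ in Theorem~\ref{thm1}.

\subsection{The Exact Bound}
We return to fixed $q$ and $\delta<1/2$, and to the notation of
Section~\ref{secJF}. Let $g$ be a budget function with $g(s)=\Omega(\ln s)$,
and assume that the algorithm satisfies (\ref{eqBUD}) as $p\to q$ from either
side.

Let $n_i$ be the total number of flips after $i\geq1$ iterations, let
$t_i=\ln n_i$, and let $y_i$ be the standardized count of all these flips.
Let $\FF_i$ be the information consisting of these flips and all internal
randomness. It determines whether iteration $i+1$ takes place and, if so, the
ratio $r_i=(n_{i+1}-n_i)/n_i$.

Let $L=L(p)$ be large. We abbreviate
\[ \ell=\lambda(L), \qquad u=L/\ell^2, \qquad v=L-\sqrt L . \]
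Consider the indices $i$ for which $u\leq t_i\leq v$ and iteration $i+1$
takes place. Let $I$ consist of the first $\lfloor L^2\rfloor$ of them, or of
all of them if there are fewer, and let $M=|I|$. Then $I$ is a set of
consecutive integers, and the event $i\in I$ is determined by $\FF_i$. Also,
$M\leq Y$, and $M$ is $n(v)$-determined. By Lemma~\ref{lemCM},
\begin{equation} \label{eqYM}
  \IE_p(Y)\geq\IE_q(M)-o(1) .
\end{equation}
Our goal is to show that $\IE_q(M)\geq cL/(\ell-a+o(1))$. We may assume that
\begin{equation} \label{eqM}
  \IE_q(M)\leq2L/\ell ,
\end{equation}
since otherwise there is nothing to prove.

For large $s$, let $\PR^s$ be the average of $\PR_{p'}$ over the two values
$p'$ with $L(p')=s$, and let $\IE^s$ be the corresponding expectation. We
write $x_+=\max(x,0)$. The first lemma says that the term $\ln L$ in
(\ref{eqBUD}) is used up by the need to be correct. Only the term $g(L)$ is
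left to pay for large iterations.

\begin{lemma} \label{lemEX}
$\displaystyle\int_{u/2}^L\IE^s\left((e^{-s}N-\ln L)_+\right)\frac{ds}{g(s)}
 \leq(c+o(1))L$.
\end{lemma}

\noindent{\bf Proof.}
All estimates are uniform for $s\in[u/2,L]$. Fix $\gamma\in(0,1)$, and let
$E_s$ be the event that $e^s/\ell<N\leq(1-\gamma)e^s\ln L$. Any given value
of $N$ satisfies this only for $s$ in an interval of length at most
$\ln(\ell\ln L)$. Hence $\int\PR_q(E_s)\,ds=O(\ln\ln L)$.

Let $L(p')=s$, and consider the logarithm of the likelihood ratio of $p'$ to
$q$ for the first $\lfloor(1-\gamma)e^s\ln L\rfloor$ flips. Under $p'$, it
has mean $(1-\gamma+o(1))\ln L$ and variance $O(\ln L)$. So it exceeds
$(1-\gamma/2)\ln L$ with probability $o(1)$. It follows that
$\PR^s(E_s)\leq L^{1-\gamma/2}\PR_q(E_s)+o(1)$, and thus
\[ \int_{u/2}^L\PR^s(E_s)\,ds=o(L) . \]

By (\ref{eqINF}) and Lemma~\ref{lemCM}, $\PR^s(N>e^s/\ell)\geq c-o(1)$.
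Therefore,
\[ \IE^s\left(\min(e^{-s}N,\ln L)\right)\geq
   (1-\gamma)\left(c-o(1)-\PR^s(E_s)\right)\ln L .
\]
By (\ref{eqBUD}), $\IE^s(e^{-s}N)\leq(c+o(1))(\ln L+g(s))$. Subtracting, we
get
\[ \IE^s\left((e^{-s}N-\ln L)_+\right)\leq
   (c+o(1))g(s)+\left(\gamma+o(1)+\PR^s(E_s)\right)\ln L .
\]
Since $\ln L=O(g(s))$, the integral in the lemma is at most
$(c+O(\gamma)+o(1))L$. As $\gamma$ is arbitrary, the proof is complete.
\hfill$\Box$

\medskip
For a constant $B\geq2$, define
\[ f_B(\mu,y)=\cosh(\mu\min(|y|,B))\,e^{-\mu^2/2}, \qquad
   W_B(y)=\int_{1/B}^B\mu f_B(\mu,y)\,d\mu .
\]
The function $V=\ln W_B$ is bounded and nondecreasing in $|y|$, and $W_B$
increases to $W$ as $B\to\infty$. For $i\in I$, we define the \emph{cost}
$Q_i=r_iW_B(y_i)/g(t_i)$.

\begin{lemma} \label{lemQ}
For every fixed $B\geq2$, we have
$\IE_q\left(\sum_{i\in I}Q_i\right)\leq(c+o(1))L$.
\end{lemma}

\noindent{\bf Proof.}
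The function $x\mapsto(x-\ln L)_+$ is nondecreasing and superadditive on
$[0,\infty)$. Hence
\[ (e^{-s}N-\ln L)_+\geq\sum_{i\in I}(e^{-s}n_ir_i-\ln L)_+ . \]
The $i$-th term is determined by $\FF_i$. We can thus compute its expected
value under $\PR^s$ by multiplying it by the likelihood ratio of $\PR^s$ to
$\PR_q$ for the first $n_i$ flips, and taking the expected value under
$\PR_q$.

We substitute this into Lemma~\ref{lemEX} and exchange the integral with the
expectation and the sum. In the $i$-th term, we keep only those $s$ for which
$\mu=\sqrt2\,e^{(t_i-s)/2}$ lies in $[1/B,B]$. These values satisfy
$s=t_i+O(1)$. So they belong to $[u/2,L]$, and $g(s)=(1+o(1))g(t_i)$.

For these $s$, the likelihood ratio is at least $(1-o(1))f_B(\mu,y_i)$,
uniformly. If $|y_i|\leq4B$, this follows by averaging (\ref{eqLR}) over
$\nu=\pm\mu$. If $|y_i|>4B$, then the term with $\nu y_i>0$ alone contributes
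at least $(\frac12-o(1))e^{2\mu B-\mu^2/2}$, which is enough because
$\mu B\geq1$.

Finally, $e^{-s}n_i=\mu^2/2$, $|ds|=2\,d\mu/\mu$, and
\[ \frac{1}{g(t_i)}\int_{1/B}^Bf_B(\mu,y_i)
     \left(\frac{r_i\mu^2}{2}-\ln L\right)_+\frac{2\,d\mu}{\mu}
   \geq Q_i-O\left(\frac{\ln L}{g(t_i)}\right)=Q_i-O(1) .
\]
We conclude that $\IE_q(\sum_{i\in I}Q_i)\leq(c+o(1))L+O(\IE_q(M))$. By
(\ref{eqM}), the last term is $o(L)$.
\hfill$\Box$

\paragraph{The progress of one iteration.}
Fix $\gamma\in(0,1)$. By monotone convergence, we can fix $B$ such that
$\IE(V(G))\geq\ln\kappa-\gamma$. We claim that there is a constant
$r^*\geq1/\gamma$ such that
\begin{equation} \label{eqV}
  \IE_q(V(y_{i+1})\mid\FF_i)\geq\ln\kappa-2\gamma
  \quad\mbox{whenever } r_i\geq r^* .
\end{equation}
Indeed, $y_{i+1}=x+\theta y'$, where $x$ and $\theta=\sqrt{r_i/(1+r_i)}$ are
determined by $\FF_i$, and $y'$ is the standardized count of at least $r_i$
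fresh flips. Among all intervals of a given length, the one centered at zero
has the largest normal probability. With the Berry--Esseen bound, this gives,
uniformly in $w\geq0$,
\[ \PR_q(|y_{i+1}|>w\mid\FF_i)\geq\PR(\theta|G|>w)-O(r_i^{-1/2})
   \geq\PR(|G|>w)-O(r_i^{-1/2}) .
\]
Since $V$ is bounded, continuous, and nondecreasing in $|y|$, the claim
follows.

Let $D_i=\IE_q(V(y_{i+1})\mid\FF_i)-V(y_i)$, and note that $D_i=O(1)$. For
large $L$ and all $i\in I$, we have
\begin{equation} \label{eqSTEP}
  t_{i+1}-t_i=\ln(1+r_i)\leq
  \lambda(t_i)-1+2\gamma+\frac{(1+\gamma)Q_i}{\ln g(t_i)}+D_i .
\end{equation}
If $r_i<r^*$, this holds because $\lambda(t_i)\geq\lambda(u)\to\infty$. If
$r_i\geq r^*$, let
\[ x=\frac{(1+r_i)W_B(y_i)}{g(t_i)\ln g(t_i)}
   \leq\frac{(1+\gamma)Q_i}{\ln g(t_i)} .
\]
Then $\ln(1+r_i)=\ln x+\lambda(t_i)+\ln\kappa-V(y_i)$, and (\ref{eqSTEP})
follows from (\ref{eqV}) and the inequality $\ln x\leq x-1$.

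For $t\in[u,L]$, we have $\ell-\lambda(t)=O(\ln(L/u))=O(\ln\ell)$. Thus both
$\lambda(t)$ and $\ln g(t)$ equal $(1+o(1))\ell$. Since $\lambda$ is
nondecreasing,
$\Lambda(t_{i+1})-\Lambda(t_i)\leq(t_{i+1}-t_i)/\lambda(t_i)$. Multiplying
(\ref{eqSTEP}) by $\ell/\lambda(t_i)$, we obtain, for large $L$,
\begin{equation} \label{eqSTEP2}
  \ell\left(\Lambda(t_{i+1})-\Lambda(t_i)\right)\leq
  \ell-1+3\gamma+(1+2\gamma)Q_i/\ell+D_i .
\end{equation}

\paragraph{The total progress.}
We sum (\ref{eqSTEP2}) over $i\in I$ and take expected values under $\PR_q$.
The terms $D_i$ contribute
\[ \IE_q\Bigl(\sum_{i\in I}\left(V(y_{i+1})-V(y_i)\right)\Bigr)=O(1) , \]
because the sum telescopes. By Lemma~\ref{lemQ}, the right-hand side is at
most
\begin{equation} \label{eqRHS}
  (\ell-1+3\gamma)\,\IE_q(M)+(1+2\gamma+o(1))\,cL/\ell .
\end{equation}

To bound the left-hand side, let $E$ be the event that a single iteration
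takes the total number of flips from less than $e^u$ to more than $e^{2u}$.
If $L(p')=u$, then (\ref{eqBUD}) and Markov's inequality give
$\PR_{p'}(E)=O(g(u)e^{-u})$. Since $E$ is $n(u)$-determined, the second
inequality in Lemma~\ref{lemCM} gives $\PR_q(E)=O(e^{-u/3})$. By (\ref{eqM}),
we also have $\PR_q(M=\lfloor L^2\rfloor)=O(1/L)$. Using (\ref{eqINF}), we
see that, with probability at least $c-o(1/\ell)$, the algorithm runs forever
and neither of these two events occurs.

In that case, the first index in $I$ has $t_i\leq2u$, and the last one has
$t_{i+1}>v$. By (\ref{eqLam}), $\Lambda(2u)=O(L/\ell^3)$, and so
\[ \sum_{i\in I}\ell\left(\Lambda(t_{i+1})-\Lambda(t_i)\right)
   \geq\ell\left(\Lambda(v)-\Lambda(2u)\right)=L+(a-o(1))L/\ell .
\]
In all other cases, this sum is nonnegative. Its expected value is therefore
at least $cL+(a-o(1))cL/\ell$. Comparing with (\ref{eqRHS}), we find that
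\[ \IE_q(M)\geq
   \frac{cL}{\ell-1+3\gamma}\left(1+\frac{a-1-2\gamma-o(1)}{\ell}\right)
   =\frac{cL}{\ell-a+5\gamma+o(1)} .
\]
Since $\gamma$ is arbitrary, (\ref{eqYM}) shows that Theorem~\ref{thm2}
cannot be improved.

\begin{theorem} \label{thm4}
Fix $q\in(0,1)$, $\delta\in(0,1/2)$, and a budget function $g$ of index $a$
with $g(s)=\Omega(\ln s)$. If a $\delta$-correct algorithm satisfies
(\ref{eqBUD}) as $p\to q$ from both sides, then, as $p\to q$,
\[ \IE_p(Y)\geq
   \frac{(1-2\delta)L}{\ln g(L)+\ln\ln g(L)-\ln\kappa-a+o(1)} .
\]
\end{theorem}

Recall that $L=2\ln(1/\eps)+O(1)$. Applying Theorems~\ref{thm2}
and~\ref{thm4} with $g(s)=(K-1)\ln s$ gives the first claim below, and hence
the second. Applying Theorem~\ref{thm2} with $g(s)=\ln s/\ln\ln s$ gives the
third.

\begin{corollary}
Fix $q\in(0,1)$ and $\delta\in(0,1/2)$, and let $\eps=|p-q|\to0$.
\begin{enumerate}
\item For every constant $K>1$, the optimal expected number of iterations of
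      a $\delta$-correct algorithm with $\IE(N)\leq(K+o(1))F(\eps)$ is given
      by (\ref{eqK}).
\item Every $\delta$-correct algorithm with
      $\IE(N)=O(\log\log(1/\eps)/\eps^2)$ has
      \[ \IE(Y)\geq(2-4\delta-o(1))\frac{\ln(1/\eps)}{\ln\ln\ln(1/\eps)} . \]
\item Some $\delta$-correct algorithm has both $\IE(N)\leq(1+o(1))F(\eps)$
      and
      \[ \IE(Y)\leq(2-4\delta+o(1))\frac{\ln(1/\eps)}{\ln\ln\ln(1/\eps)} . \]
\end{enumerate}
\end{corollary}

\begin{openproblem}
Theorems~\ref{thm1} and~\ref{thm3} are uniform in $\delta$, but are tight
only up to constant factors. Theorems~\ref{thm2} and~\ref{thm4} are exact,
but keep $\delta$ fixed. What is the exact trade-off between flips and
iterations when $\eps$ and $\delta$ tend to zero together?
\end{openproblem}

\end{document}
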